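# The Exact Smoothness Threshold for Linear Surrogate Regret Bounds via Mollified Fenchel–Young Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear surrogate regret bound passes the convergence rate of a surrogate loss to the target loss unchanged. Cao, Bao, Feng and An proved that every discrete target has a convex surrogate with such a bound and a Lipschitz gradient. We determine exactly how much more smoothness is possible. Require the $k$-th derivatives to be bounded by $A^kM_k$ for all $k\ge2$, where $(M_k)$ is log-convex. For every nontrivial target, a convex surrogate of this kind with a linear bound exists if and only if $\sum_k M_{k-1}/M_k<\infty$. When the series converges, an arbitrarily small change of the base negentropy puts the convolutional Fenchel–Young loss in this class. It keeps its dimension, its smoothness and regret constants, and a consistent probability estimator. When the series diverges, every rate $r^\alpha$ with $\alpha<1$ is attainable, but no surrogate in any dimension attains $r^{1-o(1)}$. Without uniform derivative bounds, real-analytic and strictly convex surrogates can have linear bounds, at a cost of exactly one extra coordinate.

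## 1 Introduction

Discrete prediction problems are evaluated by a target loss $\ell(t,y)$ that is hard to minimize directly. One trains a score $\theta\in\mathbb R^d$ with a surrogate loss $L(\theta,y)$ instead, and decodes it with a link $\varphi$. This is justified by a *surrogate regret bound*: for all scores $\theta$ and class distributions $\eta$,
$$
\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\psi\big(\mathtt{Regret}_L(\theta,\eta)\big). \tag{1}
$$
With a linear $\psi$, the target inherits the convergence rate of the surrogate.

The usual smooth convex losses give only $\psi(r)\asymp\sqrt r$ [2, 3]. Cao et al. [1] showed that a Lipschitz gradient is not the obstacle: their convolutional Fenchel–Young losses have one, and they have a linear bound for every discrete target. Their guarantee stops there. In their binary example, the second derivative jumps from $0$ to $1/4$. Mohri and Zhong [4] later gave explicit twice differentiable losses with linear bounds. Higher-order optimization methods need more derivatives, and the logistic loss is analytic in a whole complex strip. How much of this regularity can coexist with a linear bound?

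In this paper, we answer the question for all discrete targets.

**Theorem 1 (Informal version of Theorem 12).** *For a nontrivial discrete target, a convex surrogate with a linear regret bound and with $k$-th derivatives bounded by $A^kM_k$ ($k\ge2$) exists if and only if $\sum_kM_{k-1}/M_k<\infty$. When it exists, it can be chosen with the same dimension, smoothness constant and regret constant as in [1].*

For example, derivative growth $k!\,(\ln k)^{pk}$ is compatible with a linear bound exactly when $p>1$.

The construction averages a conjugate negentropy over a small ball (Section 3.1). A linear bound needs an exact infimal convolution structure, which averaging usually destroys. We show that for a polyhedral model the two operations commute exactly (Section 3.2). Section 3.3 proves the converse for all convex surrogates, whether or not they attain their minima. Section 3.4 carries the construction to the dimension of any polyhedral surrogate, and Section 3.5 treats analyticity without uniform bounds. Section 4 gives explicit instances.

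### 1.1 Related Works

**Linear regret bounds.** Frongillo and Waggoner [3] proved linear bounds for consistent polyhedral surrogates, which exist for every discrete target [5]. The closest works are [1], whose framework and regret bound we use, and [4], which joins a linear core to a smooth tail. A flatter tail in [4] would give more derivatives for those particular losses. Our contribution is to obtain all admissible regularity with no loss in dimension or constant, and to locate the exact threshold.

**Lower bounds.** Square-root lower bounds are known when the surrogate has positive curvature at a decision boundary [3, 6]. See also the trade-off in [7]. These results do not cover curvature that vanishes to high order, or minimizers at infinity. Our lower bound covers both.

**Borrowed tools.** Infinite convolutions and the Denjoy–Carleman theorem are classical [8]. Randomized smoothing is standard in optimization [9], and Ghomi [10] smooths polytopes while keeping flat pieces. Limits along recession directions are studied in [11, 12]. Proposition 11 uses an all-pairs reduction in the spirit of [13]. The last step of Theorem 13 is the vertex argument of [3].

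## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Delta^K$ is the probability simplex in $\mathbb R^K$. We write $\partial_e$ for the derivative in direction $e$ and $f^*$ for the Fenchel conjugate. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz, and *smooth* if this holds for some $\beta$.

### 2.1 Target Losses, Surrogates and Regret Bounds

A target is a function $\ell:[N]\times[K]\to\mathbb R$. A surrogate is a function $L:\mathbb R^d\times[K]\to\mathbb R$ that is bounded below. Convexity and regularity of $L$ refer to each $L(\cdot,y)$. For $\eta\in\Delta^K$, put
$$
R_L(\theta,\eta)=\sum_y\eta_yL(\theta,y),\qquad \underline R_L(\eta)=\inf_\theta R_L(\theta,\eta),\qquad \mathtt{Regret}_L=R_L-\underline R_L ,
$$
and likewise for $\ell$. The target is *nontrivial* if no single prediction is optimal for all $\eta$.

**Definition 2 (Regret rate).** A surrogate $L$ with link $\varphi:\mathbb R^d\to[N]$ has *rate* $\psi$ if $\psi$ is non-decreasing, $\psi(0)=0$, and (1) holds for all $\theta,\eta$. It has a *linear bound with constant $C$* if $\psi(r)=Cr$ is a rate.

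### 2.2 Convolutional Fenchel–Young Losses

Fix a decomposition $\ell(t,y)=\langle\rho(y),\ell^\rho(t)\rangle+c(y)$ with $\rho(y),\ell^\rho(t)\in\mathbb R^d$. Let
$$
\mathcal P=\operatorname{conv}\{\rho(y)\}_y,\qquad V=\operatorname{conv}\{\ell^\rho(t)\}_t,\qquad T(p)=-\min_{v\in V}\langle p,v\rangle .
$$
Call $\Omega$ *admissible* if it is proper, convex and lower semicontinuous, is finite on $\mathcal P$, and has an everywhere finite conjugate. The Fenchel–Young loss [14] generated by $\Omega_T=\Omega+T$ is
$$
L_{\Omega_T}(\theta,y)=\Omega_T^*(\theta)+\Omega_T(\rho(y))-\langle\theta,\rho(y)\rangle .
$$

**Proposition 3 (Cao et al. [1, Section 3]).** *Let $\Omega$ be admissible and $\mu$-strongly convex. Then*
$$
\Omega_T^*(\theta)=\min_{v\in V}\Omega^*(\theta+v). \tag{2}
$$
*The loss $L_{\Omega_T}$ is convex and $1/\mu$-smooth, and it has a linear bound with constant $\dim V+1$. The link writes a minimizer in (2) as a convex combination of at most $\dim V+1$ vectors $\ell^\rho(t)$ and returns a $t$ of largest weight. Every risk minimizer $\theta$ satisfies $\nabla\Omega_T^*(\theta)=\mathbb E_{y\sim\eta}\rho(y)$.*

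The value $1/\mu$ comes from the usual duality between strong convexity and smoothness.

### 2.3 Denjoy–Carleman Classes

**Definition 4 (Smoothness class).** A *weight* is a sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ and $1\le M_1/M_0\le M_2/M_1\le\cdots$. The class $\mathcal C^M$ consists of the $C^\infty$ functions $f$ for which some $A>0$ satisfies
$$
|\partial_e^kf(\theta)|\le A^kM_k\qquad\text{for all }k\ge2,\ \text{all }\theta,\text{ and all unit }e.
$$
Put $\Sigma_M=\sum_{k\ge1}M_{k-1}/M_k$. The weight is *quasianalytic* if $\Sigma_M=\infty$.

The weight $k!$ is quasianalytic, and its class contains the squared and cross-entropy losses. The Gevrey weights $(k!)^s$ with $s>1$ are not quasianalytic.

**Proposition 5 (Denjoy–Carleman; see [8, Section 1.3]).** *Let $\Sigma_M=\infty$. Suppose that $g$ is $C^\infty$ on a compact interval and satisfies $|g^{(k)}|\le A^{k+1}M_k$ for all $k\ge0$. If $g$ and all its derivatives vanish at one point, then $g=0$.*

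## 3 Higher-order Smoothness with Linear Regret Bounds

We give the construction first and then show that it cannot be improved. Complete proofs are in Appendix A.

### 3.1 Construction

**Definition 6 (Mollifier).** Let $\Sigma_M<\infty$ and $a_j=M_{j-1}/(\Sigma_MM_j)$. Let $X=\sum_{j\ge1}a_jU_j$, where the $U_j$ are independent and uniform on the unit ball of $\mathbb R^d$. For $\delta>0$, define
$$
\mathcal S_\delta f(\theta)=\mathbb E f(\theta+\delta X).
$$

Note that $\|X\|\le1$ and $\mathbb EX=0$. The operator $\mathcal S_\delta$ preserves convexity and $\beta$-smoothness.

**Lemma 7 (Derivative bounds).** *Let $k\ge0$ and $\|e\|=1$. If $f$ is $G$-Lipschitz, then $|\partial_e^{k+1}\mathcal S_\delta f|\le G(d\Sigma_M/\delta)^kM_k$. If $f$ is $\beta$-smooth, then $|\partial_e^{k+2}\mathcal S_\delta f|\le\beta(d\Sigma_M/\delta)^kM_k$. In both cases $\mathcal S_\delta f\in\mathcal C^M$.*

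To keep the regret bound, we use a geometric fact: every small piece of a polyhedron fits in a shrunken copy of the polyhedron placed inside it.

**Lemma 8 (Local self-similarity).** *Let $E\subseteq\mathbb R^n$ be a nonempty polyhedron. There are $c_E,D_E>0$ such that, for every $\epsilon\in(0,1)$ and $x\in E$, some $\bar x\in E$ satisfies*
$$
\|\bar x-x\|\le D_E\epsilon,\qquad E\cap B(x,c_E\epsilon)\subseteq(1-\epsilon)\bar x+\epsilon E .
$$
*Suppose moreover that $E=\{x:\sigma_i(x)\ge0\ \forall i\}$ is a polytope, that the $\sigma_i$ are affine and 1-Lipschitz, and that their nonzero values at vertices are at least $\zeta$. Then one can take $c_E=\zeta/(n+1)$.*

### 3.2 Smoothness of All Orders at the Same Constant

**Theorem 9 (Lossless regularization).** *Let $\Sigma_M<\infty$ and $\varepsilon>0$, and let $\Omega$ be admissible and $\mu$-strongly convex. There is an admissible, $\mu$-strongly convex, everywhere finite $\widetilde\Omega$ such that*
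$$
|\widetilde\Omega-\Omega|\le\varepsilon\ \text{ on }\mathcal P,\qquad L_{\widetilde\Omega_T}\in\mathcal C^M .
$$
*In particular, $L_{\widetilde\Omega_T}$ is convex and $1/\mu$-smooth on $\mathbb R^d$, and it has a linear bound with constant $\dim V+1$. Its risk has a minimizer for every $\eta$, at which $\nabla\widetilde\Omega_T^*=\mathbb E_{y\sim\eta}\rho(y)$.*

Smoothing $\Omega^*$ alone is not enough, because the minimum in (2) creates new jumps in the Hessian. We first replace $\Omega$ by a quadratic plus a polyhedral function that includes a small multiple of $T$. Lemma 8 then gives a single $v$ that is optimal in (2) throughout each small ball. Averaging therefore commutes with the minimum.

### 3.3 The Quasianalytic Barrier

The next theorem allows every dimension and every link.

**Theorem 10 (Polynomial loss of rate).** *Let $\ell$ be nontrivial and $\Sigma_M=\infty$. If a convex surrogate in $\mathcal C^M$ has rate $\psi$, then there are $c>0$ and an integer $m\ge2$ such that $\psi(r)\ge c\,r^{1-1/m}$ for all small $r>0$.*

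Convexity is needed here, since the sigmoid loss is in $\mathcal C^{(k!)}$ and has a linear bound [2]. The integer $m$ cannot be bounded in advance, even in the smallest class $M_k\equiv1$.

**Proposition 11 (Every exponent below one).** *For every target and every even $m\ge2$, some convex surrogate satisfies $|\partial_e^kL|\le m^k$ for all $k\ge2$ and unit $e$, and has rate $Cr^{1-1/m}$ for some $C$.*

Combining Theorems 9 and 10 gives the characterization.

**Theorem 12 (Main result).** *For a nontrivial target $\ell$ and a weight $M$, the following are equivalent.*

1. *$\Sigma_M<\infty$.*
2. *The conclusion of Theorem 9 holds for every decomposition of $\ell$, every admissible strongly convex $\Omega$, and every $\varepsilon>0$.*
3. *Some convex surrogate in $\mathcal C^M$ has a linear bound.*
4. *Some convex surrogate in $\mathcal C^M$ has a rate $\psi$ that, for every $\alpha<1$, is $O(r^\alpha)$ as $r\to0$.*

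*Proof.* Theorem 9 gives $1\Rightarrow2$. Taking $\rho(y)=e_y$ and $\Omega=\frac12\|\cdot\|^2$ gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. Theorem 10 gives $4\Rightarrow1$. ∎

### 3.4 Reducing the Score Dimension

A decomposition needs $d$ to be at least the rank of the differences $\ell(t,\cdot)-\ell(t',\cdot)$. A *polyhedral* surrogate, in which each $P(\cdot,y)$ is a maximum of finitely many affine functions, can have much smaller dimension. The same regularity is available there.

**Theorem 13 (Polyhedral transfer).** *Let $\Sigma_M<\infty$. Suppose that a polyhedral surrogate $P$ with link $\varphi$ has a linear bound with constant $C$. There is $\delta_0>0$ such that, for $0<\delta<\delta_0$, the convex surrogate $\mathcal S_\delta P\in\mathcal C^M$ with the same link has a linear bound with constant $C/(1-\delta/\delta_0)$.*

### 3.5 Bonus: Real-analytic and Strictly Convex Surrogates

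Theorem 10 uses derivative bounds that are uniform in $\theta$. Without uniformity, analyticity has an exact price. Let $d_{\rm sm}(\ell)$ be the least dimension of a convex smooth surrogate with a linear bound.

**Theorem 14 (One extra coordinate).** *Let $\ell$ be nontrivial.*

*(a) Let $(L,\varphi)$ be convex and smooth on $\mathbb R^d$, with a linear bound with constant $C$. Let $\tau(s)=\ln(1+e^s)$ and $Z\sim\mathcal N(0,I)$. Then*
$$
\widehat L((\theta,s),y)=\mathbb E\,L(\theta+\tau(s)Z,y)+\tau\Big(s+\sqrt{1+\|\theta\|^2}\Big)
$$
*is real-analytic and smooth, and its Hessian is positive definite everywhere. With link $\varphi(\theta)$, it has a linear bound with the same constant $C$.*

*(b) The least dimension of a real-analytic convex smooth surrogate with a linear bound is $d_{\rm sm}(\ell)+1$. No such surrogate attains its Bayes risk at any $\eta$ of full support. Both statements also hold with "strictly convex" in place of "real-analytic".*

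Thus local strong convexity at every point does not force a square-root rate. The formal lower bound of [3] also assumes that a minimizer exists at a tie, and part (a) shows that this assumption cannot be removed.

## 4 Examples: Structured Prediction and Rejection

A quadratic negentropy gives an explicit loss. The quantity $\zeta$ below is the vertex–facet distance used in [15].

**Corollary 15.** *Let $\Sigma_M<\infty$, let $\zeta$ be as in Lemma 8 for the polytope $V$, and let $\delta=\zeta/(d+1)$. Then*
$$
L(\theta,y)=\tfrac12\,\mathbb E\operatorname{dist}(\theta+\delta X,-2V)^2-\langle\theta,\rho(y)\rangle
$$
*is convex and has a linear bound with constant $\dim V+1$. For all $k\ge0$ and unit $e$,*
$$
|\partial_e^{k+2}L|\le\big(d(d+1)\Sigma_M/\zeta\big)^kM_k .
$$

We can take $\zeta=1$ whenever $V$ has 0/1 vertices and is the intersection of $[0,1]^d$ with an affine subspace. This covers the 0-1, top-$k$ and Hamming losses, and the Hamming loss on permutations. With $M_k=(k!)^2$, the derivative bound is at most $(2d(d+1))^k(k!)^2$. At each order it is polynomial in $d$, even when $N$ is exponentially large. One projection onto $-2V$ gives an unbiased gradient estimate.

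For classification with $K=2^n$ classes and rejection cost $1/2$, the polyhedral surrogate of [16] has dimension $\log_2K$ and constant $1$. For ordinal regression with $\ell(t,y)=|t-y|$, the surrogate $|\theta-y|$ interpolates the target losses, so rounding gives dimension $1$ and constant $2$. Theorem 13 yields $\mathcal C^M$ surrogates in these dimensions, with constants arbitrarily close to $1$ and $2$. Proposition 3 needs dimension at least $K-1$ for both targets.

## 5 Discussion

**Higher-order optimization.** Consider a linear model with bounded features that contains a Bayes-optimal score function. The accelerated $p$-th order method of [17], applied to the population risk, has error $O(n^{-(p+1)})$ after $n$ steps if the $p$-th derivative is Lipschitz. One loss from Theorem 9 meets this requirement for all $p$ and passes each rate to the target.

**Dependence on the target.** Our bounds on derivatives of order three and higher depend on the target. For scalar Fenchel–Young losses this is unavoidable. Take $y\in\{0,1\}$ and $\ell(t,y)=((t-\frac12)/N-y)^2$ with $N\ge3$. Let $\Phi(\theta)-\theta y$ be a convex $C^k$ surrogate with a linear bound and with risk minimizers in $[-R,R]$. By Lemma 17 below, $\Phi'$ equals $j/N$ on an interval of positive length for each $0<j<N$. Two consecutive intervals lie within distance $2R/(N-2)$. Taylor's theorem then gives, for $k\ge2$,
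$$
\sup|\Phi^{(k)}|\ge\frac{(k-1)!}{N}\Big(\frac{N-2}{2R}\Big)^{k-1},
$$
which is unbounded in $N$ once $k\ge3$.

**What remains open.** We have not determined the best derivative constants over all surrogates, or the value of $d_{\rm sm}(\ell)$. Proposition 11 uses $\binom N2$ coordinates, and we do not know whether $d$ suffice.

## 6 Conclusion

For every nontrivial discrete target, convex surrogates with linear regret bounds exist in exactly the non-quasianalytic smoothness classes. In each such class, the dimension and constants of the convolutional Fenchel–Young loss are retained. Beyond this threshold, one must give up either a power of the regret or the uniformity of the derivative bounds.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 7

Let $f$ be continuous, and let $U$ and $W$ be uniform on the unit ball and the unit sphere. The ball average is $C^1$, and the divergence theorem gives
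$$
\partial_e\mathbb Ef(\theta+aU)=\frac da\,\mathbb E[f(\theta+aW)\langle e,W\rangle].
$$
Apply this to $U_1,\dots,U_k$ in turn. With independent copies $W_j$ of $W$,
$$
\partial_{e_1}\!\cdots\partial_{e_k}\mathcal S_\delta f(\theta)=\Big(\prod_{j\le k}\frac d{\delta a_j}\Big)\,\mathbb E\Big[f\Big(\theta+\delta\sum_{j\le k}a_jW_j+\delta\sum_{j>k}a_jU_j\Big)\prod_{j\le k}\langle e_j,W_j\rangle\Big].
$$
Hence $\mathcal S_\delta f$ is $C^\infty$. The prefactor equals $(d\Sigma_M/\delta)^kM_k$. If $f$ is $G$-Lipschitz, then for unit directions the right side is Lipschitz in $\theta$ with $G$ times this constant. This proves the first bound, and applying it to $\partial_ef$ proves the second. Membership in $\mathcal C^M$ follows because $M$ is non-decreasing. ∎

### A.2 Proof of Lemma 8

Write $E=\{\sigma_i\ge0\ \forall i\}$ with finitely many affine 1-Lipschitz $\sigma_i$. For each nonempty face $F$, fix $b_F$ in its relative interior. Let $c_E>0$ bound the positive values $\sigma_i(b_F)$ from below, and let $D_E>0$ bound the diameter of $\{b_F\}$. For a polytope, take $b_F$ to be the average of $\dim F+1$ affinely independent vertices of $F$. This allows $c_E=\zeta/(n+1)$.

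Every $x\in E$ can be written as
$$
x=\sum_{j=0}^J\lambda_jb_{F_j}+q,
$$
where $F_0\supset\dots\supset F_J$ are faces, $F_0$ is the smallest face containing $x$, $\lambda$ is a probability vector, and $q$ lies in the recession cone of $F_J$. To see this, induct on $\dim F_0$. If $x=b_{F_0}$, or if the ray from $b_{F_0}$ through $x$ stays in $F_0$, take $J=0$ and $q=x-b_{F_0}$. Otherwise the ray leaves $F_0$ at a point of a proper face. Apply the induction hypothesis to that point and take a convex combination with $b_{F_0}$.

Let $j^*$ be the first index with $\lambda_0+\dots+\lambda_{j^*}\ge\epsilon$. Split $\lambda=\epsilon\lambda'+(1-\epsilon)\lambda''$, where $\lambda'$ and $\lambda''$ are probability vectors supported on $j\le j^*$ and $j\ge j^*$ respectively. Set
$$
x^\circ=\sum_j\lambda'_jb_{F_j}+q,\qquad \bar x=\sum_j\lambda''_jb_{F_j}+q\in F_{j^*}.
$$
Then $x=\epsilon x^\circ+(1-\epsilon)\bar x$ and $\|x-\bar x\|\le D_E\epsilon$.

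Let $x'\in E\cap B(x,c_E\epsilon)$. The required inclusion amounts to $\sigma_i(x')\ge(1-\epsilon)\sigma_i(\bar x)$ for all $i$. This is clear if $\sigma_i(\bar x)=0$. Otherwise, for each $j\le j^*$, the function $\sigma_i$ is not identically zero on $F_j$, so $\sigma_i(b_{F_j})\ge c_E$. Since $\sigma_i$ does not decrease along $q$, we get $\sigma_i(x^\circ)\ge c_E$. Therefore
$$
\sigma_i(x')\ge\sigma_i(x)-c_E\epsilon\ge(1-\epsilon)\sigma_i(\bar x). \qquad ∎
$$

### A.3 Proof of Theorem 9

*Step 1: a polyhedral model.* The function $\Omega_0=\Omega-\frac\mu2\|\cdot\|^2$ is closed and convex, so it is the supremum of its affine minorants. It is continuous relative to the polytope $\mathcal P$ [11, Theorem 10.2]. By compactness, some finite maximum $h(p)=\max_i(\langle b_i,p\rangle-z_i)$ satisfies $|h-\Omega_0|\le\varepsilon/2$ on $\mathcal P$. Choose $\alpha>0$ with $\alpha|T|\le\varepsilon/4$ on $\mathcal P$.

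Let $Q=\operatorname{conv}\{(b_i,z_i)\}$. For $s>0$, put
$$
\Lambda_s=\tfrac\mu2\|\cdot\|^2+h+sT,\qquad E_s=Q-s(V\times\{0\}).
$$
Then $h(p)+sT(p)=\max_{(x,z)\in E_s}(\langle x,p\rangle-z)$. The minimax theorem gives
$$
\Lambda_s^*(\theta)=\min_{(x,z)\in E_s}\Big\{\frac1{2\mu}\|\theta-x\|^2+z\Big\}. \tag{3}
$$
This function is convex and $1/\mu$-smooth.

For $s=1+\alpha$, denote the unique minimizer in (3) by $\pi(\theta)=(x(\theta),z(\theta))$. The function $g(x)=\min\{z:(x,z)\in E_{1+\alpha}\}$ is polyhedral, hence Lipschitz on its domain. The map $x(\cdot)$ is the proximal map of $\mu g$, hence 1-Lipschitz, and $z(\theta)=g(x(\theta))$. Thus $\pi$ is $G$-Lipschitz for some $G>0$.

*Step 2: averaging commutes with the minimum.* Apply Lemma 8 to $E=E_{1+\alpha}$ at the point $\pi(\theta)$, with $\epsilon=\alpha/(1+\alpha)$. Write the resulting point as $\bar x=\bar b-(1+\alpha)(\bar v,0)$ with $\bar b\in Q$ and $\bar v\in V$. Take $\delta\le c_E\epsilon/G$, a bound independent of $\theta$. For all $\|\xi\|\le\delta$,
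$$
\pi(\theta+\xi)\in(1-\epsilon)\bar x+\epsilon E_{1+\alpha}\subseteq E_\alpha-(\bar v,0),
$$
because $(1-\epsilon)(1+\alpha)=1$ and $\epsilon(1+\alpha)=\alpha$. By (3),
$$
\Lambda_{1+\alpha}^*(\theta+\xi)\ge\Lambda_\alpha^*(\theta+\xi+\bar v).
$$
Conversely, $E_\alpha-(v,0)\subseteq E_{1+\alpha}$ for every $v\in V$, so $\Lambda_{1+\alpha}^*(\theta+\xi)\le\Lambda_\alpha^*(\theta+\xi+v)$. Averaging both inequalities over $\xi=\delta X$ yields
$$
\mathcal S_\delta\Lambda_{1+\alpha}^*(\theta)=\min_{v\in V}\mathcal S_\delta\Lambda_\alpha^*(\theta+v). \tag{4}
$$

*Step 3: the new negentropy.* Define $\widetilde\Omega=(\mathcal S_\delta\Lambda_\alpha^*)^*$. It is the conjugate of a finite convex $1/\mu$-smooth function. Hence it is closed and $\mu$-strongly convex, and $\widetilde\Omega^*=\mathcal S_\delta\Lambda_\alpha^*$.

Jensen's inequality and smoothness give $0\le\mathcal S_\delta\Lambda_\alpha^*-\Lambda_\alpha^*\le\delta^2/(2\mu)$. Taking conjugates,
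$$
\Lambda_\alpha-\frac{\delta^2}{2\mu}\le\widetilde\Omega\le\Lambda_\alpha .
$$
So $\widetilde\Omega$ is finite and admissible. It is within $\varepsilon$ of $\Omega$ on $\mathcal P$ once $\delta^2\le\mu\varepsilon/2$.

By (2) and (4), $\widetilde\Omega_T^*=\mathcal S_\delta\Lambda_{1+\alpha}^*$, which lies in $\mathcal C^M$ by Lemma 7. The finite convex function $\widetilde\Omega_T$ has a subgradient at $\mathbb E_{y\sim\eta}\rho(y)$, and any such subgradient minimizes the risk. Proposition 3 gives the remaining claims. ∎

### A.4 Proof of Theorem 10

Call $L$ *coercive* if $\sum_yL(\cdot,y)$ has bounded sublevel sets. We allow dimension zero, where $L$ is trivially coercive. Say that $(L,\varphi)$ has *weak rate* $\psi$ if
$$
\mathtt{Regret}_L(\theta,\eta)<r\quad\Longrightarrow\quad\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\psi(r).
$$
Every rate is a weak rate, and the converse holds for linear $\psi$.

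**Lemma 16 (Removing a direction at infinity).** *Let $L$ be convex and not coercive, with weak rate $\psi$. There is a unit vector $e$ along which every $L(\cdot,y)$ is non-increasing. On $e^\perp$, the limit $L'(\theta,y)=\lim_{n\to\infty}L(\theta+ne,y)$ is a convex surrogate with weak rate $\psi$ for some link. If $L$ is smooth or in $\mathcal C^M$, then so is $L'$.*

*Proof.* An unbounded sublevel set of $\sum_yL(\cdot,y)$ contains a ray, say in direction $e$. All the losses are bounded below, so each is bounded above on this ray. By [11, Theorem 8.6], each is non-increasing on every line in direction $e$. Thus the limit is finite, convex and bounded below.

Each loss vector of $L'$ is a limit of loss vectors of $L$. Also $L'(\theta,y)\le L(\theta+se,y)$ for every real $s$. So the two Bayes risks agree. Let $\varphi'(\theta)$ be a value taken by $\varphi(\theta+ne)$ for infinitely many $n$. The weak rate passes to the limit along those $n$.

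The translates $L(\cdot+ne,y)$ are convex and converge pointwise. Hence they converge locally uniformly [11, Theorem 10.8], and their gradients are locally uniformly bounded. By the Arzelà–Ascoli theorem, the limit inherits a uniform Lipschitz bound on the gradient, and likewise the bounds of Definition 4. ∎

A *kink* is a full-support distribution $\eta_0$ at which the restriction of $\underline R_\ell$ to some line has a breakpoint. Every nontrivial target has one. Otherwise the piecewise affine function $\underline R_\ell$ would be affine on $\Delta^K$, and a prediction optimal at an interior point would be optimal everywhere.

Fix a kink. For a short vector $u$ along the line, the points $\eta_s=\eta_0+su$ with $|s|\le1$ lie in $\Delta^K$, and some $\kappa>0$ satisfies
$$
2\underline R_\ell(\eta_0)-\underline R_\ell(\eta_s)-\underline R_\ell(\eta_{-s})=2\kappa|s| .
$$
Since $R_\ell(t,\cdot)$ is linear, the regrets of $t$ at $\eta_s$ and $\eta_{-s}$ sum to at least $2\kappa|s|$. Thus, for every $t$,
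$$
\max_\pm\mathtt{Regret}_\ell(t,\eta_{\pm s})\ge\kappa|s| . \tag{5}
$$

**Lemma 17 (Regret near a kink).** *Let $L$ be convex and coercive. Place the origin at a minimizer of $f=\mathtt{Regret}_L(\cdot,\eta_0)$. There are $G>0$ and a bounded family $(\theta_s)_{|s|\le1/2}$ with*
$$
0\le\mathtt{Regret}_L(0,\eta_s)\le G|s|\,\|\theta_s\|-f(\theta_s). \tag{6}
$$
*Moreover, a convex surrogate with a unique risk minimizer at a kink has no linear bound.*

*Proof.* Add a constant so that $L\ge0$. For $|s|\le1/2$ we have $\eta_s\ge\eta_0/2$ coordinatewise. Hence $R_L(\cdot,\eta_s)$ has a minimizer $\theta_s$, and these minimizers lie in one sublevel set of $\sum_yL(\cdot,y)$. Let $G$ be a Lipschitz constant of $g=\sum_yu_yL(\cdot,y)$ on a ball containing them and the origin. Then
$$
\mathtt{Regret}_L(0,\eta_s)=s\big(g(0)-g(\theta_s)\big)-f(\theta_s),
$$
which gives (6).

Now suppose that the minimizer at $\eta_0$ is unique. Then $f$ has bounded sublevel sets, so $L$ is coercive. By (6), $f(\theta_s)\to0$ as $s\to0$, and hence $\theta_s\to0$. So $\mathtt{Regret}_L(0,\eta_s)=o(|s|)$, and (5) with $t=\varphi(0)$ excludes a linear bound. ∎

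*Proof of Theorem 10.* By repeated use of Lemma 16, we may assume that $L\in\mathcal C^M$ is coercive and has weak rate $\psi$. Take $f$ as in Lemma 17. We claim that there are $m\ge2$ and $b>0$ with
$$
f(\theta_s)\ge b\|\theta_s\|^m\qquad\text{for all }|s|\le1/2. \tag{7}
$$

This is trivial in dimension zero. Otherwise, for each unit $e$, coercivity shows that $x\mapsto f(xe)$ is not identically zero. By Proposition 5, $\partial_e^kf(0)\ne0$ for some $k\ge2$. By continuity and compactness of the sphere, there are $m$, $b_0>0$ and $x_0\in(0,1]$ with the following property: for every unit $e$, some $k\in[2,m]$ satisfies $|\partial_e^kf(xe)|\ge b_0$ for all $x\in[0,x_0]$.

The function $x\mapsto f(xe)$ is nonnegative and non-decreasing for $x\ge0$. For $0<x\le x_0$, consider its $k$-th finite difference at $0$ with step $x/k$. Its modulus is at most $2^kf(xe)$. By the mean value theorem for finite differences, the modulus is at least $b_0(x/k)^k$. Hence
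$$
f(xe)\ge b_0\Big(\frac x{2m}\Big)^m\qquad(0\le x\le x_0).
$$
Monotonicity extends this to any bounded range of $x$ with a smaller constant. This proves (7).

Together, (6) and (7) give $\|\theta_s\|\le(G|s|/b)^{1/(m-1)}$. So there is $H>0$ with $\mathtt{Regret}_L(0,\eta_{\pm s})<Hs^{m/(m-1)}$ for $0<s\le1/2$. By (5), $\psi(Hs^{m/(m-1)})\ge\kappa s$. That is, $\psi(r)\ge\kappa(r/H)^{1-1/m}$ for all small $r$. ∎

### A.5 Proof of Proposition 11

Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(x)=\sin^{m-2}x$. This function is even, convex, strictly increasing on $[0,\infty)$, and of quadratic growth. It satisfies $\chi(x)\le x^m$ everywhere, and $\chi(x)\ge c_mx^m$ on $[0,1]$ for some $c_m>0$. Expanding the sine in exponentials gives $|\chi^{(k)}|\le m^k$ for $k\ge2$.

Use scores $(\theta_{tt'})_{t<t'}$, extended by $\theta_{t't}=-\theta_{tt'}$ and $\theta_{tt}=0$. Set
$$
L(\theta,y)=\sum_{t<t'}\Big[\chi(\theta_{tt'})-\theta_{tt'}\big(\ell(t,y)-\ell(t',y)\big)\Big],\qquad \varphi(\theta)\in\operatorname*{argmin}_t\max_{t'}\theta_{tt'} .
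$$
This surrogate is convex and bounded below. The derivative bound holds because $\sum_i|e_i|^k\le1$ for unit $e$.

Fix $\theta$ and $\eta$. Let $r=\mathtt{Regret}_L(\theta,\eta)$ and $\Gamma_{tt'}=R_\ell(t,\eta)-R_\ell(t',\eta)$. The regret is a sum of nonnegative terms, one for each pair. Hence, for all $t,t'$,
$$
r\ge\chi(\theta_{tt'})-\theta_{tt'}\Gamma_{tt'}+\chi^*(\Gamma_{tt'}). \tag{8}
$$

Let $t^*$ be optimal for $\eta$, let $t=\varphi(\theta)$, and take any $x>0$ with $\chi(x)\ge r$. Since $\Gamma_{t^*t'}\le0$ and $\chi^*\ge0$, inequality (8) forces $\theta_{t^*t'}\le x$ for all $t'$. The choice of $t$ then gives $\theta_{tt^*}\le x$. Write $\Gamma=\Gamma_{tt^*}\ge0$ for the target regret. By (8),
$$
\chi(x)\ge-x\Gamma+\chi^*(\Gamma)\ge x\Gamma-\chi(2x),
$$
so $\Gamma\le2^{m+1}x^{m-1}$.

For $0<r\le c_m$, take $x=(r/c_m)^{1/m}$. For $r=0$, let $x\to0$. For $r>c_m$, use that the target regret is bounded. ∎

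### A.6 Proof of Theorem 13

Lemma 7 gives $\mathcal S_\delta P\in\mathcal C^M$. Let $E=\{(\theta,z):z_y\ge P(\theta,y)\ \forall y\}$, which is a polyhedron. The map $\pi(\theta)=(\theta,(P(\theta,y))_y)\in E$ is $G$-Lipschitz for some $G$.

The Bayes risk $\underline R_P(\eta)=\inf_{(\theta,z)\in E}\langle\eta,z\rangle$ is finite on $\Delta^K$. Since $E$ is a polytope plus a cone, it is a minimum of finitely many linear functions there. Cover $\Delta^K$ by finitely many polytopes on which both $\underline R_P$ and $\underline R_\ell$ are affine. Let $\gamma>0$ bound from below all positive target regrets at their vertices. Set
$$
\delta_0=\frac{c_E}{G(1+CD_E/\gamma)},\qquad \epsilon=\frac{G\delta}{c_E}<1 .
$$

Fix $\theta$, and let $(\bar\theta,\bar z)$ be the point given by Lemma 8 for $\pi(\theta)$. For $\|\xi\|\le\delta$, we have $\pi(\theta+\xi)=(1-\epsilon)(\bar\theta,\bar z)+\epsilon x_\xi$ with $x_\xi\in E$. Replacing $(\bar\theta,\bar z)$ by any $(\theta',z')\in E$ keeps this combination in $E$. With $w=(1-\epsilon)(\theta'-\bar\theta)$, this says
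$$
P(\theta+\xi+w,y)\le P(\theta+\xi,y)+(1-\epsilon)(z'_y-\bar z_y).
$$
The shift $w$ does not depend on $\xi$ or $y$. Average over $\xi=\delta X$ and $y\sim\eta$, and then optimize over $(\theta',z')$. We obtain
$$
\mathtt{Regret}_{\mathcal S_\delta P}(\theta,\eta)\ge(1-\epsilon)J(\eta),\qquad J(\eta)=\langle\eta,\bar z\rangle-\underline R_P(\eta)\ge0 .
$$

The distance bound in Lemma 8 gives $J(\eta)\ge\mathtt{Regret}_P(\theta,\eta)-D_E\epsilon$. At a vertex of the cover, the target regret is either zero or at least $\gamma$. In both cases,
$$
C\,J(\eta)\ge(1-CD_E\epsilon/\gamma)\,\mathtt{Regret}_\ell(\varphi(\theta),\eta).
$$
Both sides are affine on each polytope of the cover, so this holds for all $\eta$. Finally, $(1-\epsilon)(1-CD_E\epsilon/\gamma)\ge1-\delta/\delta_0$. ∎

### A.7 Proof of Theorem 14

*(a)* Let $L$ be $\beta$-smooth, fix $y$, and put $F(\theta,\sigma)=\mathbb EL(\theta+\sigma Z,y)$. This function is convex, $\beta(d+1)$-smooth, and even in $\sigma$. Hence $0\le\partial_\sigma F\le\beta(d+1)\sigma$ for $\sigma\ge0$. For $\sigma>0$,
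$$
F(\theta,\sigma)=(2\pi\sigma^2)^{-d/2}\int L(x,y)\,e^{-\|x-\theta\|^2/(2\sigma^2)}\,dx .
$$
Since $L$ grows at most quadratically, the integral extends holomorphically to a complex neighborhood of each such point. So $\widehat L$ is real-analytic.

With $D=\operatorname{diag}(I,\tau'(s))$, the Hessian of $F(\theta,\tau(s))$ is
$$
D\,\nabla^2F\,D+\tau''(s)\,\partial_\sigma F\;e_{d+1}e_{d+1}^\top .
$$
It is positive semidefinite. It is bounded because $\tau'$ and $\tau\tau''$ are bounded.

With $\omega=s+\sqrt{1+\|\theta\|^2}$, the second term of $\widehat L$ has Hessian $\tau''(\omega)\nabla\omega\nabla\omega^\top+\tau'(\omega)\nabla^2\omega$, which is also bounded. It is positive definite, because the kernel of $\nabla^2\omega$ is the $s$-axis and $\partial_s\omega=1$.

Jensen's inequality gives $\widehat L((\theta,s),y)\ge L(\theta,y)$, and the left side tends to the right side as $s\to-\infty$. So the Bayes risks agree, and $\mathtt{Regret}_{\widehat L}((\theta,s),\eta)\ge\mathtt{Regret}_L(\theta,\eta)$. The linear bound follows.

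*(b)* Let $L$ be a convex smooth surrogate with a linear bound, and suppose that it is real-analytic or strictly convex. If $L$ were coercive, its minimizer at a kink would be unique. In the analytic case, this is because a risk that is constant on a segment is constant on the whole line. Lemma 17 rules out a unique minimizer, so $L$ is not coercive. Lemma 16 then gives a convex smooth surrogate with a linear bound in one dimension fewer. Together with (a), this proves the dimension formula.

Suppose that $\theta^*$ minimizes the risk at a full-support $\eta$, and take $e$ from Lemma 16. Along the ray from $\theta^*$ in direction $e$, no loss increases and the risk cannot decrease. So every loss is constant on this ray, which contradicts strict convexity.

In the analytic case, every loss is then constant on the whole line, and hence on all parallel lines [11, Theorem 8.6]. Thus $L'$ is the restriction of $L$ to $e^\perp$. It is again real-analytic, with a linear bound and a minimizer at $\eta$. Repeating this step ends at a coercive surrogate, which we have excluded. ∎

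### A.8 Proof of Corollary 15

Run Steps 2 and 3 of Appendix A.3 with $\mu=1$, $h=0$ and $\alpha=1$, omitting the requirement of closeness to $\Omega$. Then $\Lambda_2^*=\frac12\operatorname{dist}(\cdot,-2V)^2$. The map $\pi$ is the projection onto $-2V$, so $G=1$. Lemma 8 allows $c_E=2\zeta/(d+1)$ for $E=-2V$, and $\epsilon=1/2$. Hence (4) holds for $\delta=\zeta/(d+1)$.

The stated loss therefore equals $L_{\widetilde\Omega_T}$ up to a term depending only on $y$. Proposition 3 gives the regret bound, and Lemma 7 with $\beta=1$ gives the derivative bound. ∎
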